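# The Price of Not Fixing the Batch Size in Advance: Tight Iteration Bounds for Synchronous Non-Convex Training on a Finite Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

ABS-SGD handles heterogeneous workers by letting each one compute until it is interrupted, so that no batch size has to be predicted. We determine how far its convergence guarantee can be improved, and what is lost by giving up prediction.

We consider $D$ samples whose average loss is $L$-smooth, with initial gap $\Delta$ and gradient variance $\sigma^2$. The smoothness of individual losses is not bounded. In every iteration, $N$ workers with access to all samples process $M$ samples in total, and the split among them does not depend on the algorithm. For small $\varepsilon$ and unrestricted dimension, we find the minimax number of iterations needed to reach an $\varepsilon$-stationary point, up to absolute constants.

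The rate stated for ABS-SGD corresponds to $(L\Delta/\varepsilon^2)(1+\sigma^2/(M\varepsilon^2))$ iterations. Without local steps, this is optimal when $\sigma^2/\varepsilon^2\le\max\{D,M\}$. At higher accuracy it can be improved. In one explicit regime its second factor is of order $N$, whereas the optimal factor is $\Theta(\log N)$ with independent samples, $\Theta(\log^*N)$ with chosen samples, and $\Theta(1)$ if batch sizes are also known in advance. Here $\log^*$ is the iterated logarithm.

## 1 Introduction

When workers run at different speeds, synchronous training has to divide each batch unevenly. One approach predicts the speeds and assigns batch sizes accordingly [2]. ABS-SGD, proposed by Zhou, Chen and Wu [1], avoids prediction. Each worker accumulates gradients in reference batches of size $M_r$ until a synchronization finishes. The workers then exchange their batch sizes and form a weighted average.

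The objective in [1] is typically an average over $D$ training samples. For a total batch size $M=KM_r$, the stated rate after $T$ iterations is $O(\sigma\sqrt{L\Delta/(TM)})$. It depends neither on $D$ nor on how the batch is divided, which suggests that nothing is lost by learning the batch sizes late.

On a finite dataset, however, two workers may process the same sample. Known batch sizes let us give the workers disjoint sets. With unknown batch sizes, disjoint lists leave gaps and overlapping lists duplicate work. It is not clear that an optimizer has to care, since it could tolerate the gaps or fill them during later steps. We construct losses on which neither is possible.

Our contributions, for a smooth average loss with bounded gradient variance and a fixed total batch size, are the following.

- We determine the minimax iteration complexity with independent samples, with chosen samples, and with chosen samples and predicted batch sizes (Theorem 1). The lower bounds cover all randomized algorithms that fix their queries at the start of each iteration.
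- We show that the worst-case cost of unpredictable batch sizes is a factor $\Theta(\log^*N)$ (Corollary 2). The matching algorithm keeps the communication pattern of ABS-SGD.
- For chosen samples, we also determine the complexity when workers may take local steps, an extension proposed in [1] (Theorem 3).

## 2 Related work

The closest work concerns heterogeneous workers, oracle lower bounds, and redundant task allocation.

Anytime Minibatch [3] also lets the clock determine the batch size. Tyurin and Richtárik [4] and Tyurin [5] give tight time complexities for independent stochastic gradients. Their optimal method does not need to know the speeds, so prediction has no value in that model. For finite sums with mean-squared smoothness, Freya PAGE [6] collects a full gradient as fast as if the speeds were known, up to a constant, when $D\ge N\log N$. It reassigns work after every single gradient. We show that prediction does have value when coordination happens only at synchronizations.

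Carmon et al. [7] and Arjevani et al. [8] prove the standard lower bounds for finding stationary points. We borrow their chains of hidden directions, their soft projection, and the idea in [8] of placing noise only at the first undiscovered direction. For $\sigma^2/\varepsilon^2\le D$, our formulas reduce to the familiar minibatch rate. Our main interest is higher accuracy. There, hiding a direction in a few samples is insufficient, because a constant fraction of the data would reveal it. We instead split each direction among all samples, using masks that sum to zero. This is related in spirit to the dense weak hiding of Peng, Tang and Jia [9], who treat sequential algorithms under individual smoothness. The alternative in Theorem 3 between large batches and a single worker parallels a result of Woodworth et al. [10] for convex problems.

Completing a set of tasks with unreliable processors is the Write-All problem [11]. Iterated logarithms arise in parallel hashing and load balancing [12, 13], by devoting exponentially more resources to each remaining task in successive rounds. Our covering bounds use this known mechanism. Gradient coding [14], including its approximate [15] and partial-straggler [16] versions, uses redundancy to recover one gradient. Removing duplicate blocks by zero-one weights is an idea from that literature. These works take the task to be completed as given. Here we prove that every optimizer must solve a new covering problem $\Omega(L\Delta/\varepsilon^2)$ times in succession.

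## 3 Preliminary

### 3.1 Problem definition

The objective is
$$f(x)=\frac1D\sum_{\xi=1}^D F(x;\xi),\qquad x\in\mathbb R^d,$$
where each $F(\cdot;\xi)$ is differentiable. We seek $\hat x$ with $E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. The ergodic criterion of [1] is the case in which $\hat x$ is a random iterate.

A *query* $(x,\xi)$ returns $F(x;\xi)$ and $\nabla F(x;\xi)$. Before iteration $t$, the algorithm gives each of the $N$ workers an ordered list of queries. Worker $i$ executes the first $M_t^i$ entries. The lists may depend arbitrarily on a shared random seed and on all answers and batch sizes from earlier iterations. This allows momentum, adaptive learning rates and any form of delay compensation.

We distinguish three settings.

- **ind:** Every sample index is drawn independently and uniformly, as in [1], and is reported with the answer.
- **dyn:** The algorithm chooses the indices. It learns the batch sizes of an iteration only afterwards.
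- **pre:** The algorithm chooses the indices and knows the batch sizes beforehand.

### 3.2 Notations

- $S=\sigma^2/\varepsilon^2$, and $[z]_+=\max\{z,0\}$.
- $\log^*z=0$ for $z\le1$, and $\log^*z=1+\log^*(\ln z)$ for $z>1$.
- $c$ and $C$ denote positive absolute constants. The symbols $\asymp$ and $\Theta$ hide only absolute constants.

## 4 Assumptions

**Assumption 1** (Smooth Average) The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2** (Bounded Variance) For every $x$,
$$\frac1D\sum_{\xi=1}^D\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

**Assumption 3** (Batch Sizes) Each $M_t^i$ is a positive multiple of $M_r$, and $\sum_iM_t^i=M=KM_r$. The sequence of batch sizes is otherwise arbitrary, and is fixed independently of the seed and the sample indices.

In [1], $KM_r$ is only an upper bound on the total batch size. We assume that it is delivered. Otherwise the cluster could always deliver $NM_r$, and the lower bounds below would apply with $K=N$.

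## 5 Algorithm

Algorithm 1 estimates one gradient in the setting dyn. It uses two mechanisms.

- **Nested sample order.** Whenever a worker is interrupted, at least half of its work forms one dyadic interval of the remaining samples. Any two dyadic intervals are nested or disjoint.
- **Zero-one weighting.** After exchanging batch sizes, all workers know all the intervals. Keeping only the maximal ones removes every duplicate in a single weighted sum. No per-sample gradients are stored.

**Algorithm 1.** Input: a point $x$ and a threshold $n<D$.

1. Put the samples in a uniformly random order. Let $U$ contain all of them, and set $G=0$.
2. While $D-|U|\le n$, perform one iteration:
   - If $|U|\le NM_r$, split $U$ into parts of size at most $M_r$, one per worker. Add all their gradients to $G$, and set $U=\emptyset$.
   - Otherwise, do the following.
     1. Pad $U$ with dummy samples of zero gradient to length $P$, the least power of two with $P\ge|U|$.
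     2. From the shared seed, draw independent uniform offsets $o_i\in\{0,\dots,P-1\}$.
     3. Worker $i$ accumulates the gradients at positions $o_i\oplus0,\ o_i\oplus1,\dots,o_i\oplus(P-1)$ until it is interrupted. Here $\oplus$ is bitwise exclusive or. It saves its sum whenever the number of terms is a power of two.
     4. Its last saved sum covers a dyadic interval $I_i$. Add to $G$ one saved sum for each maximal interval, and remove $\bigcup_iI_i$ from $U$.
3. Return $G/(D-|U|)$.

The optimizer takes gradient steps of size $1/L$ with this estimate and $n=8SD/(D+8S)$. Each call receives a fixed budget of iterations. If the call does not finish, the step is skipped.

## 6 Theoretical analysis

For a setting $X$, let $T_X$ be the least number of iterations within which some algorithm guarantees $E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ under Assumptions 1–3, in every dimension. Define
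$$
\begin{aligned}
H_{\rm pre}(S)&=1+\frac{\min\{S,D\}}M,\\
H_{\rm dyn}(S)&=H_{\rm pre}(S)+\Big[\log^*\min\Big\{N,\frac KN,\frac{MS}{D^2}\Big\}-\log^*\frac MD\Big]_+,\\
H_{\rm ind}(S)&=1+\frac DM\ln\Big(1+\min\Big\{\frac SD,\,D\Big\}\Big).
\end{aligned}
$$

**Theorem 1** Let $\varepsilon^2\le cL\Delta$. In each of the three settings,
$$T_X\asymp\frac{L\Delta}{\varepsilon^2}\,H_X(S).$$
The upper bounds hold even if answers and realized batch sizes arrive one iteration late, as in ABS-SGD. The lower bounds hold even if $\|\nabla F(x;\xi)-\nabla f(x)\|\le\sigma$ for all $x$ and $\xi$, and the batch-size vectors are drawn independently in each iteration from a suitable known distribution.

**Proof** See Appendices A.1–A.4.

The rate of [1], together with the usual deterministic term, corresponds to the factor $1+S/M$ in place of $H_X(S)$. The next result compares these factors.

**Corollary 2** Let $\varepsilon^2\le cL\Delta$ and $N\ge2$.

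1. If $S\le\max\{D,M\}$, then $H_X(S)\asymp1+S/M$ in all three settings.
2. If samples are chosen and batch sizes are unknown but constant over time, the complexity is $\Theta(T_{\rm pre})$.
3. We always have $T_{\rm dyn}\le C(\log^*N)\,T_{\rm pre}$. For $K=N^2$, $D=M$ and $S=ND$, the iteration counts are as follows.

| | Iterations divided by $L\Delta/\varepsilon^2$ |
|---|---|
| Rate stated for ABS-SGD | $\Theta(N)$ |
| Optimum with independent samples | $\Theta(\log N)$ |
| Optimum with chosen samples | $\Theta(\log^*N)$ |
| Optimum with chosen samples and predicted batch sizes | $\Theta(1)$ |

**Proof** See Appendix A.5.

Dynamic heterogeneity is therefore harder than static heterogeneity by an unbounded factor, even at equal total computing power. The factor grows extremely slowly, which supports the decision in [1] to do without a predictor.

An algorithm uses *local steps* if a query may also depend on the answers that the same worker obtained earlier in the current iteration.

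**Theorem 3** Let $\varepsilon^2\le cL\Delta$ and $X\in\{{\rm pre},{\rm dyn}\}$. With local steps, the minimax number of iterations under Assumptions 1–3 is
$$\Theta\left(1+\frac{L\Delta}{\varepsilon^2}\min\Big\{H_X(S),\ \frac{N(1+\min\{S,D\})}{M}\Big\}\right).$$

**Proof** See Appendix A.6.

The second entry of the minimum is the cost of letting one worker of average speed do everything. In the regime of the table it is of order $N$, so local steps do not remove the factor $\log^*N$.

## 7 Conclusions and Future Work

Under Assumptions 1–3 and without local steps, optimization is as hard as collecting enough distinct samples $\Theta(L\Delta/\varepsilon^2)$ times in succession. This identifies when the rate stated for ABS-SGD is optimal, how much can be gained beyond that range, and what prediction is worth.

The results concern the worst case over dimensions, and they count iterations of fixed total capacity. They do not cover individually $L$-smooth losses, for which variance reduction is available. Two further open directions are workers that store only part of the data and batch sizes that react to the sample assignment.

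## A Appendix

For $s\ge0$, put
$$n(s)=\frac{Ds}{D+s},\qquad h=\min\Big\{N,\frac KN\Big\},\qquad Q=Q(s)=\min\Big\{h,\frac{Ms}{D^2}\Big\}.$$
Then
$$\tfrac12\min\{s,D\}\le n(s)\le\min\{s,D\},\qquad D-n(s)=\frac{D^2}{D+s},$$
and $1/n(s)-1/D=1/s$ for $s>0$.

Since $yz\le e^{\max\{y,z\}}$ for $y,z\ge0$, we have
$$\log^*(yz)\le1+\log^*\max\{y,z\}\le1+\log^*y+\log^*z.\tag{1}$$
In particular, multiplying $s$ by an absolute constant changes $H_X(s)$ by at most a constant factor.

### A.1 Collecting distinct samples

An *$s$-collection* starts with no samples. It ends with the first iteration after which more than $n(s)$ distinct samples have been collected. In Algorithm 1, a sample is collected when it leaves $U$. Everywhere else, every processed sample counts as collected.

The lower bounds use the following *random cluster*. Independently in each iteration, a uniformly random set of $\lfloor N/2\rfloor$ workers is fast. Every worker receives one reference batch, and the fast workers share the other $K-N$ as evenly as possible. For $N=1$, the only worker receives everything. Since $\lfloor N/2\rfloor\ge N/3$ for $N\ge2$,
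$$M_t^i\le\Big(2+\frac{3(K-N)}N\Big)M_r\le\frac{3M}N.\tag{2}$$

**Lemma 1** Consider one iteration of the random cluster, with lists fixed independently of its batch sizes. Let $a\ge1$ satisfy $e^{24a}\le h$. If $u\ge M/a$ samples are uncollected before the iteration, then at least $Me^{-24a}$ remain afterwards with probability at least $1-e^{24a}/N$.

**Proof** Note that $48a\le h\le N$. By (2), we may truncate every list to at most $3M/N$ entries.

The first $M_r$ entries of the lists contain at most $NM_r\le M/h\le u/4$ samples in total. At most $3M/(12a)\le u/4$ samples occur on more than $12a$ lists. Let $V$ consist of the uncollected samples of neither kind, so that $|V|\ge u/2$.

For $\xi\in V$, let $W_\xi$ be the set of workers that list $\xi$. Let $Y_\xi$ indicate that none of them is fast. If $Y_\xi=1$, then $\xi$ remains uncollected. The probability that $m$ given workers are all slow is
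$$\pi(m)=\prod_{j=0}^{m-1}\frac{\lceil N/2\rceil-j}{N-j},$$
which is at least $4^{-m}$ for $m\le N/4$. Hence $Y=\sum_{\xi\in V}Y_\xi$ has mean $\mu\ge4^{-12a}u/2$.

The factors of $\pi$ decrease with $j$, so $\pi(m+m')\le\pi(m)\pi(m')$ for $m,m'\le N/4$. Thus $Y_\xi$ and $Y_{\xi'}$ have nonpositive covariance when $W_\xi\cap W_{\xi'}=\emptyset$.

For fixed $\xi$, these sets intersect for at most $12a\cdot3M/N\le36a^2u/N$ choices of $\xi'$. Each such covariance is at most $EY_\xi$. Therefore $\operatorname{Var}Y\le36a^2u\mu/N$, and Chebyshev's inequality gives
$$\Pr(Y<\mu/2)\le\frac{288a^24^{12a}}N\le\frac{e^{24a}}N .$$
Finally, $\mu/2\ge M4^{-12a}/(4a)\ge Me^{-24a}$. ∎

**Lemma 2** In each setting $X$, the following hold.

(a) Some strategy completes an $s$-collection in at most $CH_X(s)$ expected iterations, for every admissible sequence of batch sizes. Given the duration and the number of collected samples, the collected set is uniformly distributed.

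(b) In the random cluster, every strategy needs at least $cH_X(s)$ iterations with probability at least $1/8$. In the setting pre, this holds for every admissible sequence.

**Proof** Every collection takes at least $\max\{1,n(s)/M\}\ge cH_{\rm pre}(s)$ iterations.

*Setting pre.* This proves (b). For (a), assign disjoint consecutive parts of a random ordering.

*Setting ind.* Let $u_*=D-n(s)$. The number $Z$ of draws needed is a sum of independent geometric variables with means $D/j$, for $j=\lceil u_*\rceil,\dots,D$. Since $\ln(1+1/j)\le1/j\le2\ln(1+1/j)$,
$$EZ\asymp D\ln\frac{D+1}{\lceil u_*\rceil}.$$
With $y=\min\{s/D,D\}$, we have
$$1+\frac y4\le1+\frac{n(s)}{u_*+1}\le\frac{D+1}{\lceil u_*\rceil}\le\Big(1+\frac1D\Big)(1+y).$$
The first inequality uses $n(s)/u_*=s/D$ and $n(s)\ge y/2$. The last uses $\lceil u_*\rceil\ge\max\{u_*,1\}$. Hence $1+EZ/M\asymp H_{\rm ind}(s)$.

The duration is $\lceil Z/M\rceil$, and uniformity follows from symmetry. This proves (a). Moreover $\operatorname{Var}Z\le(EZ)^2$, so the Paley–Zygmund inequality gives $\Pr(Z\ge EZ/2)\ge1/8$. This proves (b).

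*Setting dyn, part (a).* Use Algorithm 1 with $n=n(s)$. The ranks that it collects are independent of the initial random ordering, which gives uniformity.

Write $u=|U|$ and $a=M/u$, and let primes denote values after one iteration. If $a\ge K/N$, the first branch empties $U$. If the second branch is used and $a\ge2N$, some worker has $M_t^i\ge2u>P$ and covers all of $U$. Thus $a\ge2h$ ends the collection.

In the second branch, either some $I_i$ covers everything, or $|I_i|>M_t^i/2$ for every $i$. A fixed position lies in $I_i$ with probability $|I_i|/P$, independently over $i$. Since $P<2u$, in all cases
$$E[u'\mid u]\le ue^{-a/4}.\tag{3}$$

While $a<8$, the expected number of newly collected samples is at least $M(1-e^{-a/4})/a\ge M/10$. At most $n(s)+M$ samples are ever collected. So the expected number of these iterations is at most $10(1+n(s)/M)$.

When $a\ge8$, Markov's inequality and (3) give $a'\ge ae^{a/4}/2\ge4e^{a/4}$ with probability at least $1/2$. Each such success ends the collection or increases $\log^*(a/4)$ by at least one. Also, $a$ starts at $M/D$ and never decreases.

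Suppose that $a>2\max\{M/D,Q\}$. If $Q=h$, one more iteration suffices. If $Q=Ms/D^2$, then $u<D^2/(D+s)$ and the collection has already ended. By (1), at most $[\log^*Q-\log^*(M/D)]_++C$ successes are needed to reach this range. Each takes at most two iterations in expectation.

*Setting dyn, part (b).* Put $a_0=\max\{1,M/D\}$ and $a_{j+1}=e^{24a_j}$. Let $j\ge0$ be least with $a_{j+1}>Q/4$.

If $j\ge1$, apply Lemma 1 successively with $a_0,\dots,a_{j-1}$. The total failure probability is at most
$$\frac{a_1+\dots+a_j}N\le\frac{2a_j}N\le\frac12 .$$
Outside this event, at least $M/a_j\ge4D^2/s>D-n(s)$ samples remain after $j$ iterations. So the duration is at least $j+1$ with probability at least $1/2$. This is also true for $j=0$.

By (1), $\log^*a_{i+1}\le\log^*a_i+C$. Hence
$$\log^*Q\le\log^*(4a_{j+1})\le\log^*(M/D)+C(j+1).$$
Together with the deterministic bound $cH_{\rm pre}(s)$, this proves (b). ∎

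### A.2 Upper bounds in Theorem 1

At the current point $x$, run the $8S$-collection of Lemma 2(a) with a fixed budget of $CH_X(S)$ iterations. By Markov's inequality, it succeeds with probability at least $1/2$.

On success, let $g$ be the average gradient over the $m>n(8S)$ collected samples. Given success and $m$, this is an unbiased sample mean without replacement. Its variance is zero if $D=1$ or $\sigma=0$. Otherwise it is at most
$$\sigma^2\frac{D-m}{m(D-1)}\le2\sigma^2\Big(\frac1m-\frac1D\Big)\le\frac{\varepsilon^2}4 .$$

Set $x^+=x-g/L$ on success and $x^+=x$ otherwise. Smoothness gives
$$E[f(x^+)\mid x]\le f(x)-\frac{\|\nabla f(x)\|^2}{4L}+\frac{\varepsilon^2}{8L}.\tag{4}$$
Sum (4) over $R=\lceil8L\Delta/\varepsilon^2\rceil$ steps. A uniformly chosen one of the $R$ starting points satisfies
$$E\|\nabla f(\hat x)\|^2\le\frac{4L\Delta}R+\frac{\varepsilon^2}2\le\varepsilon^2 .$$
If information arrives one iteration late, use only every second iteration. ∎

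### A.3 The hard instance

Fix integers $J,p\ge1$ and a number $\zeta\ge0$. Independently for $k=1,\dots,J$, draw $v_k$ uniformly from $\{\pm p^{-1/2}\}^p$, and draw independent vectors $g_{k,1},\dots,g_{k,D}\sim\mathcal N(0,I_p/p)$. Put
$$z_{k,\xi}=\zeta\Big(g_{k,\xi}-\frac1D\sum_{\xi'}g_{k,\xi'}\Big),\qquad w_{k,\xi}=v_k+z_{k,\xi}.$$
We call these data *link $k$*, and we call the vectors $w_{k,\xi}$ its *shares*. The shares average exactly to the unit vector $v_k$.

Let $\Psi(\theta)$ equal $0$ for $\theta\le1/4$, equal $1$ for $\theta\ge1/2$, and equal $\sin^2(2\pi(\theta-1/4))$ in between. Its derivative is nonnegative, bounded and Lipschitz, and $(\Psi')^2\le16\pi^2\Psi$.

For $x=(x_1,\dots,x_J)\in(\mathbb R^p)^J$, define
$$r_k=\sqrt{1+\|x_k\|^2},\qquad q_k=\frac{x_k}{r_k},\qquad\theta_k=\langle v_k,q_k\rangle,\qquad\psi_k=\Psi(\theta_k).$$
Set $\psi_0=1$, $\Pi_k=\prod_{j=k}^J(1-\psi_j)$ and $b_k=\psi_{k-1}\Pi_k$. The unscaled losses are
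$$\bar f(x)=\sum_{k=1}^J\Big[\frac{\|x_k\|^2}8-\psi_{k-1}(1+\theta_k)\Big],\qquad
\bar F(x;\xi)=\bar f(x)-\sum_{k=1}^Jb_k\langle z_{k,\xi},q_k\rangle .$$
The average of $\bar F(\cdot;\xi)$ over $\xi$ is $\bar f$. Let $\bar F^{(l)}$ be obtained from $\bar F$ by replacing $\psi_j$ with $0$ for every $j\ge l$.

**Lemma 3**

(a) We have $\bar f(0)-\inf\bar f\le2J$, and $\nabla\bar f$ is $\ell$-Lipschitz for an absolute constant $\ell$.

(b) If $\theta_J<1/2$, then $\|\nabla\bar f(x)\|\ge1/16$.

(c) If all $\|z_{k,\xi}\|\le2\zeta$, then $\|\nabla\bar F(x;\xi)-\nabla\bar f(x)\|\le54\zeta$ for all $x$ and $\xi$.

(d) For $l\le J$, the function $\bar F^{(l)}(\cdot;\xi)$ depends only on links $1,\dots,l-1$ and the single share $w_{l,\xi}$. It agrees with $\bar F(\cdot;\xi)$ near every point at which $\theta_j<1/4$ for all $j\ge l$.

**Proof** (a) We have $\bar f(0)=-1$ and $\bar f\ge-2J$. The map $x_k\mapsto q_k$ is 1-Lipschitz, and direct differentiation gives
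$$\nabla\theta_k=\frac{v_k-\theta_kq_k}{r_k},\qquad\|\nabla^2\theta_k\|\le6 .$$
Since $|\theta_k|<1$, each summand of $\bar f$ has a $C$-Lipschitz gradient. The even summands involve disjoint blocks, and so do the odd summands. This proves (a).

(b) Let $k$ be the first index with $\theta_k<1/2$, so that $\psi_{k-1}=1$. We drop the subscript $k$. The gradient in this block is $G=rq/4-\alpha\nabla\theta$, where
$$\alpha=1+\Psi'(\theta)(1+\theta_{k+1})\ge1,$$
with $\alpha=1$ if $k=J$. Using $\|q\|^2=1-r^{-2}$, we get
$$\langle G,q-v\rangle=\frac\alpha r\Big(1-\theta^2-\frac\theta{r^2}\Big)+\frac14\Big(r(1-\theta)-\frac1r\Big).$$
If $|\theta|\le1/2$, this is at least $\frac1{4r}+\frac r8-\frac1{4r}\ge\frac18$. If $\theta<-1/2$, the first term is nonnegative and the second is at least $1/8$. Since $\|q-v\|\le2$, we obtain $\|G\|\ge1/16$.

(c) With $\Pi_{J+1}=1$, telescoping gives
$$\sum_{k=1}^Jb_k\le1,\qquad\sum_{j=1}^J\psi_j\Pi_{j+1}\le1,\qquad\sum_{k=1}^{j}\psi_{k-1}\prod_{i=k}^{j-1}(1-\psi_i)=1 .$$
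By the last identity, $\sum_{k\le j}|\partial b_k/\partial\psi_j|=\Pi_{j+1}$. The only other derivative with respect to $\psi_j$ that can be nonzero is $\partial b_{j+1}/\partial\psi_j=\Pi_{j+1}$.

Therefore block $j$ of $\nabla\bar F-\nabla\bar f$ has norm at most $2\zeta\,(b_j+2\Pi_{j+1}\Psi'(\theta_j))$. Moreover,
$$\sum_jb_j^2\le1,\qquad\sum_j\Pi_{j+1}^2\Psi'(\theta_j)^2\le16\pi^2\sum_j\psi_j\Pi_{j+1}\le16\pi^2 .$$
The full norm is thus at most $2\zeta(1+8\pi)\le54\zeta$.

(d) After the replacement, $b_l=\psi_{l-1}$. The two non-quadratic terms with $k=l$ combine to
$$-\psi_{l-1}\big(1+\langle w_{l,\xi},q_l\rangle\big).$$
For $k>l$ only the quadratic terms remain. The terms with $k<l$ involve only links before $l$. Near a point of the stated kind, the replaced factors already vanish. ∎

**Lemma 4** Suppose that a procedure adaptively reads at most $n(\zeta^2/400)$ shares of one link and has no other information about that link. It then outputs a vector $q$ with $\|q\|\le1$. The direction $v$ of the link satisfies
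$$\Pr\big(\langle v,q\rangle\ge1/4\big)\le2e^{-p/128}.$$

**Proof** Fix the randomness of the procedure. We may assume that it reads exactly $m=\lfloor n(\zeta^2/400)\rfloor$ distinct shares. Given $v$ and the shares already read, the unread shares are exchangeable. So $v$ and the values read have the same joint law as $v,w_1,\dots,w_m$, and we may treat $q$ as a function of $w_1,\dots,w_m$.

Suppose that $m\ge1$. The average of these shares is $y=v+\sqrt\nu\,g$, where $g\sim\mathcal N(0,I_p/p)$ is independent of $v$ and
$$\nu=\zeta^2\Big(\frac1m-\frac1D\Big)\ge400 .$$
The differences $w_i-y$ do not involve $v$. They are jointly Gaussian with $g$ and uncorrelated with it. Hence they are independent of $(v,y)$.

Given the shares, the coordinates of $v$ are therefore independent, with means
$$\mu_j=p^{-1/2}\tanh(\sqrt p\,y_j/\nu).$$
Gaussian concentration gives $\|g\|\le2$ except with probability $e^{-p/2}$. In that case
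$$\|\mu\|\le\frac{\|y\|}\nu\le\frac{1+2\sqrt\nu}\nu<\frac18 .$$
If $m=0$, the coordinates are independent with $\mu=0$.

In both cases, Hoeffding's inequality conditional on the shares gives $\Pr(\langle v-\mu,q\rangle\ge1/8)\le e^{-p/128}$. A union bound completes the proof. ∎

We now fix the scale. Let
$$\beta=128\varepsilon,\qquad\zeta=\frac\sigma{54\beta},\qquad J=\Big\lfloor\frac{L\Delta}{2\ell\beta^2}\Big\rfloor,\qquad F(x;\xi)=\frac{\ell\beta^2}L\,\bar F\Big(\frac{Lx}{\ell\beta};\xi\Big).$$
Scale $F^{(l)}$ in the same way, and evaluate $q_j$ and $\theta_j$ at the rescaled point. The condition $\varepsilon^2\le cL\Delta$ ensures that $J\ge2$ and $J\asymp L\Delta/\varepsilon^2$.

Call the instance *valid* if all $\|z_{k,\xi}\|\le2\zeta$. By Lemma 3, a valid instance satisfies Assumptions 1 and 2, with noise at most $\sigma$ for every sample. Also, $\theta_J<1/2$ implies $\|\nabla f\|\ge8\varepsilon$.

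From now on, $s_0=\zeta^2/400$ and $n=n(s_0)$. Note that $s_0$ is an absolute constant times $S$.

In an *idealized run*, each query is assigned a level $l$ and is answered using $F^{(l)}$. The output counts as one last query.

**Lemma 5** Let the batch sizes be drawn independently of the links. Suppose that a $T$-iteration algorithm has an idealized run with two properties.

1. Each query of level $l\le J$ can be computed by simulating the run while reading only links before $l$, at most $n$ shares of link $l$, and randomness independent of the links.
2. With probability at least $1/16$, all levels are at most $J$.

Then $E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$ in the real run on some valid instance.

**Proof** Fix one of the $TM+1$ queries and a link $j$. Give a procedure all other links and all independent randomness. It simulates the computation of the query and outputs its block $q_j$. If it would need $v_j$ or more than $n$ shares of link $j$, it stops and outputs $0$ instead.

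By property 1, it does not stop early when the query has level at most $j$. Lemma 4 therefore gives
$$\Pr(\text{level}\le j\text{ and }\theta_j\ge1/4)\le2e^{-p/128}.$$

The instance is invalid with probability at most $JDe^{-p/2}$. Choose $p$ so large that
$$JDe^{-p/2}+2J(TM+1)e^{-p/128}\le1/32 .$$
Then, with probability at least $1/32$, the instance is valid, all levels are at most $J$, and every query of level $l$ has $\theta_j<1/4$ for all $j\ge l$.

On this event, Lemma 3(d) and induction over the queries show that the real and idealized runs coincide. The output has $\theta_J<1/4$, so $\|\nabla f(\hat x)\|\ge8\varepsilon$. Thus
$$E\big[\|\nabla f(\hat x)\|^2\,\mathbf 1_{\rm valid}\big]\ge\frac{64\varepsilon^2}{32}=2\varepsilon^2 .$$
Averaging over the instance proves the claim. ∎

### A.4 Lower bounds in Theorem 1

Use the random cluster. Regard the output as the first query of iteration $T+1$, and let the algorithm continue arbitrarily afterwards.

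Divide the idealized run into consecutive *stages*, each of which is a new $s_0$-collection. Give every query in stage $k$ level $k$.

A query in stage $k$ depends only on earlier iterations. Those that belong to the same stage have processed at most $n$ distinct samples. By Lemma 3(d), property 1 of Lemma 5 holds.

Let $\tau=cH_X(s_0)$ be the bound in Lemma 2(b). Call a stage *long* if it lasts at least $\tau$ iterations, or never starts because an earlier stage never ends. Condition on the links, the seed and the history before a stage. The future batch sizes, and the future indices in the setting ind, still have their original distribution. So Lemma 2(b) shows that each stage is long with probability at least $1/8$.

The fraction of long stages among the first $J$ lies in $[0,1]$ and has mean at least $1/8$. It therefore exceeds $1/16$ with probability at least $1/16$. If $T\le J\tau/16$, then on this event stage $J$ has not ended after $T$ iterations. This is property 2.

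Lemma 5 now gives
$$T_X>\frac{J\tau}{16}\ge c\,\frac{L\Delta}{\varepsilon^2}H_X(S).\qquad∎$$

### A.5 Proof of Corollary 2

1. If $S\le D$, then $Q(S)\le M/D$ and $\ln(1+S/D)\asymp S/D$. So all three factors are of order $1+S/M$. If $D<S\le M$, then $Q(S)\le(M/D)^2$, and the iterated-logarithm term is at most $1$ by (1). Also $(D/M)\ln(1+S/D)\le1$. So all three factors are of order $1$.

2. One iteration reveals constant batch sizes, after which the upper bound for pre applies. By the last sentence of Lemma 2(b), the argument of A.4 gives the lower bound for pre for every fixed sequence.

3. We have $H_{\rm dyn}\le H_{\rm pre}+\log^*N$. In the stated regime,
$$H_{\rm pre}=2,\qquad H_{\rm dyn}=2+\log^*N,\qquad H_{\rm ind}=1+\ln(1+N),\qquad1+S/M=1+N.\qquad∎$$

### A.6 Proof of Theorem 3

Write $m_0=1+\min\{S,D\}$.

*Upper bound.* Theorem 1 gives the first entry of the minimum. For the second, let $m=\lfloor n(8S)\rfloor+1$, so that $m\le\min\{D,8m_0\}$.

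Suppose that $M/N\ge m$. In each iteration, all workers attempt the same $\lfloor M/(Nm)\rfloor$ gradient steps, each on a fresh uniform set of $m$ samples drawn from the shared seed. The fastest worker completes them. By (4), $O(1+(L\Delta/\varepsilon^2)Nm_0/M)$ iterations suffice.

Suppose instead that $M/N<m$. Then $Nm_0/M>1/8$, so $H_{\rm pre}(S)\le CNm_0/M$. The iterated-logarithm term vanishes unless $S>D$. In that case, (1) and $\log^*z\le z$ bound it by
$$1+\log^*(ND/M)\le1+ND/M\le CNm_0/M .$$
Thus Theorem 1 already gives the second entry.

*Lower bound.* Use the random cluster. We consider two cases.

**Case 1: $3M/N\le n$.** Define stages as in A.4, but use two links per stage. For a query in stage $k$, consider the samples processed in earlier iterations of this stage, together with those processed earlier by the same worker in the current iteration. Give the query level $2k-1$ if there are at most $n$ distinct such samples, and level $2k$ otherwise.

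A query of level $2k-1$ depends on at most $n$ shares of link $2k-1$ and on no later link. Level $2k$ occurs only in the last iteration of the stage. A query of that level therefore depends on link $2k$ only through the same worker's answers in that iteration. By (2), there are at most $n$ of these. Property 1 of Lemma 5 follows.

In the setting dyn, condition on the links, the seed and the earlier iterations. The sequence of queries that a worker would make if never interrupted is then determined, independently of the current batch sizes. So Lemmas 1 and 2(b) still apply. In the setting pre, the bound of Lemma 2(b) is deterministic.

The argument of A.4 with $\lfloor J/2\rfloor$ stages now gives $T\ge c(L\Delta/\varepsilon^2)H_X(S)$.

**Case 2: $3M/N>n$.** Put $n_1=\lfloor n\rfloor+1$, so that $cm_0\le n_1\le4M/N$. Let
$$B=\Big\lceil\frac{3M}{Nn_1}\Big\rceil\le\frac{7M}{Nn_1}.$$
Give the $j$-th query of each worker in iteration $t\ge1$ the level $(t-1)B+\lceil j/n_1\rceil$. Give the output level $TB+1$.

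Each query depends only on answers of lower level and on at most $n_1-1\le n$ answers of its own level. So property 1 holds. Property 2 holds whenever $TB+1\le J$. By Lemma 5, a successful algorithm needs
$$T>\frac{J-1}B\ge c\,\frac{L\Delta}{\varepsilon^2}\cdot\frac{Nm_0}M .$$

In both cases the lower bound is positive and $T$ is an integer, so also $T\ge1$. This completes the proof. ∎
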